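\documentclass[11pt,a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage{thmtools,thm-restate}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\noindent{\LARGE\bfseries Short Proofs for Locally Optimal Load Balancing}

\bigskip
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}
\noindent\textbf{Abstract.}
In \emph{locally optimal load balancing}, the nodes of a graph of maximum degree $\Delta$ start with at most $L$ tokens each, and must redistribute them until no node exceeds a neighbour by more than one. Feuilloley, Hirvonen, and Suomela proved that deterministic distributed algorithms with unbounded messages can do this in time independent of the size of the graph. We give short, self-contained proofs of their three upper bounds, in the same model.

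In paths and cycles, we round the flow of a moving average and make one correction step. This solves the discrete problem in $L+2$ rounds.

In general graphs, each node collects load at a fixed rate from a ball that shrinks over time. One short lemma about this process handles both the fractional problem, in $O(L^3\log\Delta)$ rounds as before, and the discrete problem, in $O(L\Delta^{L-1})$ rounds instead of $O(L^3\Delta^L)$.

\section{Introduction}

This paper revisits the local load balancing algorithms of Feuilloley, Hirvonen, and Suomela~\cite{FHS}, and replaces them with algorithms that are easier to state and to verify.

\subsection{Locally optimal load balancing}

Fix integers $L\ge1$ and $\Delta\ge2$. An instance consists of a graph $G=(V,E)$, finite or infinite, with degrees at most $\Delta$, and of input loads $x\colon V\to\{0,1,\dotsc,L\}$. A \emph{flow} assigns a real number $f(u,v)=-f(v,u)$ to each ordered pair of adjacent nodes. A solution consists of a flow $f$ and output loads $y\colon V\to[0,L]$ with
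\begin{align}
  y(v) &= x(v)+\sum_{u:\,\{u,v\}\in E} f(u,v) &&\text{for all } v\in V, \label{eq:preserve}\\
  |y(u)-y(v)| &\le 1 &&\text{for all } \{u,v\}\in E. \label{eq:happy}
\end{align}
This is the \emph{fractional} problem. In the \emph{discrete} problem the outputs must be integers, and a unit of load is called a \emph{token}.

\subsection{Local algorithms}

The nodes know $L$ and $\Delta$, and exchange messages of unbounded size with their neighbours in synchronous rounds. Each node outputs its load and the flow on its edges. Our algorithms are deterministic and need only a \emph{port numbering}, that is, an ordering of the edges at each node. In particular, they run in the LOCAL model. They use neither identifiers nor an orientation of the graph.

\subsection{Collecting from shrinking balls}

For general graphs, the idea fits in a few lines. Put all tokens aside at their initial positions. For $r=L-1,L-2,\dotsc,0$, let every node pick up one of the remaining tokens within distance $r$, if it can, with first claim on its own tokens. Suppose that a node finds nothing left within distance $r$. Then its neighbours will find nothing left within distance $r-1$. So once a node stops gaining tokens, its neighbours stop at most one phase later, and this is condition~\eqref{eq:happy}.

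\subsection{Contributions}

As a point of comparison, we first recall the lower bound of~\cite{FHS}.

\begin{restatable}{theorem}{thmlower}\label{thm:lower}
On a finite path or cycle with at least $2L$ nodes, every deterministic algorithm for the fractional or the discrete problem needs at least $(L-1)/2$ rounds in the worst case.
\end{restatable}

Our contribution is a new proof of each of the main results of~\cite{FHS}, namely Theorems 5, 7, and 8 of that paper. The first says that $O(L)$ rounds suffice in paths and cycles, so that the complexity there is $\Theta(L)$.

\begin{restatable}{theorem}{thmpaths}\label{thm:paths}
In paths and cycles, a deterministic algorithm solves the discrete problem in $L+2$ rounds.
\end{restatable}

The original proof applies seven pushes along diagonals, shows that pushes preserve each other's stability conditions, flattens the load near the endpoints, passes to a double cover to obtain an orientation, and ends with a maximal matching. Ours consists of one explicit formula, rounding, and a single exchange of tokens.

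The other two results concern general graphs.

\begin{restatable}{theorem}{thmfractional}\label{thm:fractional}
In graphs of maximum degree $\Delta$, a deterministic algorithm solves the fractional problem in $O(L^3\log\Delta)$ rounds.
\end{restatable}

\begin{restatable}{theorem}{thmdiscrete}\label{thm:discrete}
In graphs of maximum degree $\Delta$, a deterministic algorithm solves the discrete problem in $O(L\Delta^{L-1})$ rounds.
\end{restatable}

The bounds obtained in~\cite{FHS} are $O(L^3\log\Delta)$ and $O(L^3\Delta^L)$. There, load is moved repeatedly, and the proofs maintain an invariant while load is frozen and piles are collapsed. The fractional proof also keeps account of temporary surplus and deficit, and quotes the running time of an external matching algorithm. Here, load that has been collected never moves again, and none of this bookkeeping arises. The proofs below rely on no outside result.

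\section{Related work}

We know of no proofs of the three upper bounds other than those of~\cite{FHS}. Several of our ingredients are old, and we list their sources here.

\paragraph{The original algorithms.}
The moving average appears in~\cite{FHS} as a fractional solution for cycles and infinite paths, and the discrete path algorithm of that paper also finishes with a local correction. In general graphs, we keep their plan of solving one matching problem per level, and their use of half units with tolerance $1/(4L)$ in the fractional case. Our balls correspond to the horizontal sections of their \emph{cones}. The change is that all tokens of a node share one cone, with its apex at the top level, and that we fill the levels from the bottom, starting with nothing.

\paragraph{Token dropping and local search.}
Brandt et al.~\cite{BKRSU} compute stable orientations by building a solution gradually, adding at most one unit per node in each phase. Our process grows in the same way, but theirs restores stability after each phase by a token dropping game, and ours needs no such step. Dinitz et al.~\cite{DDK} achieve~\eqref{eq:happy} by monotonic exchanges between neighbours, and Balliu et al.~\cite{BBD} treat local potential problems in general. The running times in these two papers depend on the number of nodes.

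\paragraph{Rounding flows.}
Making an integral flow follow the total flow of a continuous process is a known technique; see Friedrich et al.~\cite{FGS} and Akbari et al.~\cite{ABS}. We apply it once, to the moving average.

\paragraph{Matchings.}
A phase of our discrete algorithm is the proposal algorithm for bipartite maximal matching~\cite{HKP}. In a fractional phase, a node divides its remaining demand equally among its remaining options, an idea from Khuller et al.~\cite{KVY}. Arguments in which either the remaining weight or the remaining degree must drop are familiar from vertex cover algorithms~\cite{BCS}. We follow the product of the two.

\section{Negative results}

We include the argument of~\cite{FHS} for completeness. That paper also has lower bounds for three restricted families of algorithms, which we do not revisit.

\thmlower*

\begin{proof}
The total load is preserved and outputs lie in $[0,L]$, so the constant inputs $0$ and $L$ force the constant outputs $0$ and $L$. Choose nodes $u$ and $v$ at distance $L-1$. If the running time $T$ is less than $(L-1)/2$, their radius-$T$ balls are disjoint. Put load $L$ on every node of the first ball and $0$ elsewhere. Then $y(u)=L$ and $y(v)=0$, so \eqref{eq:happy} fails on one of the $L-1$ edges between them.
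\end{proof}

\section{Positive results}

Section~\ref{sec:paths} proves Theorem~\ref{thm:paths}. Independently of it, Section~\ref{sec:balls} proves the lemma from which we derive Theorems~\ref{thm:discrete} and~\ref{thm:fractional}.

\subsection{Discrete load balancing in paths and cycles}\label{sec:paths}

\thmpaths*

\paragraph{Averaging.}
For the analysis, number the nodes with consecutive integers and extend $x$ to all of $\mathbb Z$. On a cycle, extend it periodically. On a path, place a mirror just beyond each endpoint, so that for example the input $a,b,c$ becomes
\[
  \dotsc \mid c,b,a \mid a,b,c \mid c,b,a \mid \dotsc
\]
Let $m=2L+1$ and define
\[
  g(i,i+1)=-g(i+1,i)=\frac1m\sum_{j=0}^{L-1}(L-j)\bigl(x(i-j)-x(i+1+j)\bigr).
\]
This vanishes across each mirror, so we can regard $g$ as a flow in $G$. The value $g(u,v)$ is a weighted sum of the inputs on the side of $u$, minus the same weighted sum on the side of $v$. Hence it does not depend on the numbering, and after $L$ rounds each node knows $g$ on its edges.

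The flow $g$ produces the loads
\[
  z(i)=x(i)+g(i-1,i)+g(i+1,i)=\frac1m\sum_{j=-L}^{L}x(i+j).
\]
Indeed, $x(i)$ has coefficient $1-2L/m=1/m$, and for $1\le j\le L$ the term $x(i\pm j)$ has coefficient $(L-j+1)/m-(L-j)/m=1/m$. Therefore
\begin{equation}\label{eq:slope}
  0\le z(i)\le L
  \qquad\text{and}\qquad
  |z(i+1)-z(i)|=\frac{|x(i+1+L)-x(i-L)|}{m}<\frac12 .
\end{equation}

\paragraph{Algorithm.}
\begin{enumerate}[noitemsep]
  \item Round each value of $g$ to the nearest integer, and let $w$ be the loads produced by the rounded flow.
  \item Each node $u$ that has a neighbour $v$ with $w(u)\ge w(v)+2$ sends one token to one such neighbour, chosen by port number. Output the resulting loads $y$ and the total flow.
\end{enumerate}
Since $m$ is odd, a multiple of $1/m$ is at distance less than $1/2$ from a unique integer. So the rounded flow is well defined and antisymmetric. Step~1 takes $L$ rounds. Step~2 takes one round to exchange the values of $w$ and one to send the tokens.

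\paragraph{Analysis.}
Condition~\eqref{eq:preserve} holds by construction, and $w$ and $y$ are integral. A node has at most two edges, each with a rounding error below $1/2$, so $|w(v)-z(v)|<1$ for all $v$. Write $k(v)$ for the integer nearest to $z(v)$.

\begin{lemma}\label{lem:gap}
Let $u$ and $v$ be adjacent, and let $a$ and $b$ be integers with $|a-z(u)|<1$, $|b-z(v)|<1$, and $a\ge b+2$. Then $a-1=b+1=k(u)=k(v)$.
\end{lemma}

\begin{proof}
By \eqref{eq:slope}, we have $z(v)<b+1\le a-1<z(u)<z(v)+\frac12$. Thus each of the integers $b+1$ and $a-1$ is at distance less than $1/2$ from both $z(u)$ and $z(v)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:paths}]
If $u$ sends a token to $v$ in Step~2, then Lemma~\ref{lem:gap} gives $w(u)=k(u)+1$, $w(v)=k(v)-1$, and $k(u)=k(v)$. So no node both sends and receives, and each node $v$ is of one of three types:
\begin{enumerate}[label=(\alph*),noitemsep]
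  \item It neither sends nor receives. Then $y(v)=w(v)$.
  \item It sends or receives exactly one token. Then $y(v)=k(v)$.
  \item It receives two tokens. Then $y(v)=k(v)+1$, and the loads of both its neighbours fall from $k(v)+1$ to $k(v)$.
\end{enumerate}
Both edges at a node of type (c) satisfy~\eqref{eq:happy}. Suppose that $y(u)\ge y(v)+2$ on some other edge. Both its ends satisfy $|y-z|<1$, so Lemma~\ref{lem:gap} shows that $y\ne k$ at both ends. Hence both are of type (a). But then $w(u)\ge w(v)+2$, and $u$ would have sent a token, a contradiction.

Finally, $w$ and $k$ take values in $\{0,\dotsc,L\}$, being integers at distance less than $1$ from $z\in[0,L]$. In each of the three cases, $y(v)$ is a value of $w$ or of $k$.
\end{proof}

\subsection{Shrinking balls in general graphs}\label{sec:balls}

Each node $v$ keeps a \emph{stock}, initially $x(v)$, and an output $y(v)$, initially $0$. When $v$ \emph{takes} load from $u$, that load leaves the stock of $u$, travels along a walk to $v$, and is added to $y(v)$. The flow $f$ is the sum of these movements. Stocks never grow.

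Choose a number of phases $P$, and let
\[
  c=L/P, \qquad B_t(v)=\{u\in V:\dist(u,v)\le P-t\}.
\]
In phase $t=1,\dotsc,P$, each node $v$ takes at most $c$ units in total, as follows:
\begin{enumerate}[noitemsep]
  \item It takes as much as it can, up to $c$, from its own stock.
  \item It tries to take the rest from the stocks in $B_t(v)$.
\end{enumerate}
Its \emph{demand} $d(v)$ is $c$ minus what it has taken so far in the current phase. We need only one property of Step~2.

\begin{definition}
Let $\varepsilon\ge0$. Phase $t$ is \emph{$\varepsilon$-maximal} if at its end, for every node $v$, either $d(v)\le\varepsilon$ or all stocks in $B_t(v)$ are empty.
\end{definition}

\begin{lemma}\label{lem:balls}
If all phases are $\varepsilon$-maximal, then the output satisfies \eqref{eq:preserve} and $0\le y\le L$, and $y(u)-y(v)\le c+P\varepsilon$ for all adjacent nodes $u$ and $v$.
\end{lemma}

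\begin{proof}
In each phase, Step~1 reduces every stock by $c$ or to zero. Since $Pc=L$, all stocks end up empty, which gives~\eqref{eq:preserve}. Also $0\le y\le Pc=L$.

Let $t$ be the first phase at the end of which all stocks in $B_t(v)$ are empty; there is one, since phase $P$ qualifies. In each earlier phase $v$ took at least $c-\varepsilon$, so
\[
  y(v)\ge(t-1)(c-\varepsilon).
\]
In each later phase $t'$ we have $B_{t'}(u)\subseteq B_t(v)$, so $u$ takes nothing, and
\[
  y(u)\le tc.
\]
Subtracting gives $y(u)-y(v)\le c+(t-1)\varepsilon$.
\end{proof}

\paragraph{Communication.}
In phase $t$, let $r=P-t$. A node $v$ addresses the nodes of $B_t(v)$ through \emph{its walks}, by which we mean all walks of length at most $r$ that start at $v$. A walk is named by its sequence of port numbers, and all these names can be learned in $P$ rounds at the start. Each node has at most $1+\Delta+\dots+\Delta^r\le2\Delta^r$ walks. Several of them may end at the same node; we treat them as separate walks throughout. Sending requests along any set of walks and receiving the answers takes $2r$ rounds.

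\subsection{Discrete load balancing in general graphs}

\thmdiscrete*

\begin{proof}
Let $P=L$, so that $c=1$. Step~2 of a phase consists of iterations $j=1,\dotsc,2\Delta^r$:
\begin{itemize}[noitemsep]
  \item Each node with demand $1$ requests a token along its $j$th walk, if it has one.
  \item Each node grants as many of the requests it receives as its stock allows, in lexicographic order of their return walks.
\end{itemize}
A node that refuses a request is left with an empty stock. A node $v$ that ends phase $t$ with demand $1$ has been refused by every node of $B_t(v)$. Hence every phase is $0$-maximal, and by Lemma~\ref{lem:balls} the output, which is integral, is a solution. The number of rounds is at most
\[
  L+\sum_{r=0}^{L-1}2r\cdot2\Delta^r=O(L\Delta^{L-1}). \qedhere
\]
\end{proof}

\subsection{Fractional load balancing in general graphs}

When load is divisible, a node can use all its walks at once.

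\thmfractional*

\begin{proof}
Let $P=2L$ and $\varepsilon=1/(4L)$, so that $c=1/2$ and $c+P\varepsilon=1$. By Lemma~\ref{lem:balls}, it suffices to make each phase $\varepsilon$-maximal.

Call a walk \emph{live} if it ends at a nonempty stock, and let $\ell(v)$ be the current number of live walks of $v$. Step~2 of a phase repeats the following $K=\lceil\log_4(4L\Delta^{2L})\rceil$ times:
\begin{itemize}[noitemsep]
  \item Each node $v$ finds its live walks, and requests $d(v)/\ell(v)$ units along each of them.
  \item Each node grants all the requests it receives if its stock suffices. Otherwise it hands out its whole stock in proportion to the requests.
\end{itemize}
Consider an iteration that starts with $\ell(v)>0$, and let $p$ be the fraction of the live walks of $v$ that are still live afterwards. The requests along those walks were granted in full. So $d(v)$ is multiplied by at most $1-p$, while $\ell(v)$ is multiplied by $p$. The product $d(v)\ell(v)$ is therefore multiplied by at most
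\[
  p(1-p)\le\tfrac14 .
\]
Once $\ell(v)=0$, the product stays $0$. It starts at no more than $\frac12\cdot2\Delta^r\le\Delta^{2L}$, so after $K$ iterations it is at most $\varepsilon$. As $\ell(v)$ is an integer, either $\ell(v)=0$ or $d(v)\le\varepsilon$. Thus the phase is $\varepsilon$-maximal.

There are $2L$ phases, each has $K=O(L\log\Delta)$ iterations, and each iteration takes $O(L)$ rounds.
\end{proof}

\section{Conclusions}

The three upper bounds of~\cite{FHS} come down to two observations:
\begin{itemize}[noitemsep]
  \item In paths and cycles, rounding the flow of the moving average leaves only defects that one exchange of tokens removes.
  \item In any graph, neighbours that collect load from shrinking balls run out of supply at most one phase apart.
\end{itemize}
We do not settle the two questions left open in~\cite{FHS}: whether the discrete problem admits a $\poly(L,\Delta)$-round algorithm, and what can be achieved with messages of bounded size. For the first, Lemma~\ref{lem:balls} shows that it would be enough to carry out each $0$-maximal phase with whole tokens in $\poly(L,\Delta)$ rounds.

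\end{document}
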